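\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}[theorem]{Note}
\newtheorem{formulation}{Formulation}

\newcommand{\A}{\mathcal{A}}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\title{Arrow's Impossibility Theorem and Total Preference Cycles\\ from a Single Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arrow's Impossibility Theorem concerns methods that aggregate the rankings of finitely many individuals into a complete relation on three or more alternatives. It says that Unrestricted Domain, Unanimity, Independence of Irrelevant Alternatives and Non-Dictatorship force some aggregate to be intransitive. For finitely many alternatives, Livson and Prokopenko strengthened the conclusion: some aggregate has a preference cycle, possibly involving indifference, that passes through every alternative~\cite{lp}. In this paper, we give a short, self-contained proof of their theorem, with ties allowed in both individual and aggregate preferences. The proof rests on one profile construction, which does the work of both lemmas in Sen's proof of Arrow's theorem and produces the full cycle at the same time. It also shows that the cycle can be chosen with at most two indifferences, a bound that cannot be lowered.
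\end{abstract}

\section{Introduction}

Arrow's Impossibility Theorem~\cite{arrow} limits the ways in which a finite society can combine its members' rankings of three or more alternatives. No method of doing so has all five of the properties Unrestricted Domain, Unanimity, Independence of Irrelevant Alternatives (IIA), Non-Dictatorship and Transitivity.

The familiar instance is Condorcet's Paradox, in which pairwise majority voting ranks three alternatives in a circle. D'Antoni proved Arrow's theorem for strict preferences by constructing such a cycle for an arbitrary method with the first four properties~\cite{dantoni}. Livson and Prokopenko extended his argument to weak preferences~\cite[Theorem 4.2.1]{lp}, and went on to obtain the following stronger statement~\cite[Theorem 4.3.2]{lp}.

\begin{formulation}\label{formulation}
Suppose that there are finitely many individuals, at least two, and finitely many alternatives, at least three. Every social welfare function with complete aggregates that satisfies Unrestricted Domain, Unanimity, IIA and Non-Dictatorship sends some profile to a relation with a preference cycle through all the alternatives.
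\end{formulation}

The purpose of this paper is to give a simpler proof of Formulation~\ref{formulation} (Theorem~\ref{theorem:main}). Call a coalition \emph{overruled} if, in some profile, its members share a strict preference that the aggregate does not. Non-Dictatorship says that each individual is overruled, and Unanimity says that the whole society is not. By splicing two profiles together, we show that a union of overruled coalitions is overruled, unless some aggregate has a cycle through all the alternatives.

The entire argument consists of Definitions~\ref{definition:overruled} and~\ref{definition:splice}, Lemma~\ref{lemma:union} and the proof of Theorem~\ref{theorem:main}. It uses no earlier result, and Arrow's theorem is one of its consequences. It additionally gives a cycle with at most two indifferences, which is best possible (Example~\ref{example:sharp}).

\section{Background}

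\subsection{Arrow's Conditions}

Throughout, $\A$ is a finite set of $m \geq 3$ alternatives, and the individuals are $1,\dots,N$ with $N \geq 2$. A binary relation $\preceq$ on $\A$ is \term{complete} if $x \preceq y$ or $y \preceq x$ for all $x,y \in \A$. We read $x \preceq y$ as ``$y$ is at least as good as $x$'', and write:
\begin{itemize}
    \item $x \prec y$, or $y \succ x$, if $x \preceq y$ holds and $y \preceq x$ fails (\emph{strict preference} for $y$);
    \item $x \sim y$ if both hold (\emph{indifference}).
\end{itemize}
A \term{weak order} is a complete and transitive relation, and a \term{profile} assigns a weak order to each individual. A \term{social welfare function} $w$ assigns to each profile $p$ in its domain a complete relation $w(p)$, called the \term{aggregate}.

\begin{definition}
Arrow's conditions on $w$ are the following.
\begin{itemize}
    \item \textbf{Unrestricted Domain:} $w$ is defined on every profile.
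    \item \textbf{Unanimity:} if everyone has $x \succ y$ in $p$, then $x \succ y$ in $w(p)$.
    \item \textbf{IIA:} if each individual compares $x$ with $y$ in the same way in $p$ as in $q$, then $w(p)$ and $w(q)$ compare $x$ with $y$ in the same way.
    \item \textbf{Non-Dictatorship:} for each individual $i$, there are alternatives $x,y$ and a profile $p$ such that $i$ has $x \succ y$ in $p$, while $x \preceq y$ in $w(p)$.
    \item \textbf{Transitivity:} every aggregate is transitive.
\end{itemize}
\end{definition}

\subsection{Condorcet's Paradox and Preference Cycles}\label{subsection:condorcet}

Suppose that three individuals hold the rankings
\begin{equation}\label{equation:condorcet}
    a_2 \prec a_3 \prec a_1, \qquad a_3 \prec a_1 \prec a_2, \qquad a_1 \prec a_2 \prec a_3.
\end{equation}
Each comparison in $a_1 \prec a_2 \prec a_3 \prec a_1$ is then supported by two of the three, so pairwise majority voting violates Transitivity.

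In general, as in~\cite{lp}, a \term{preference cycle} is a chain $a_1 \preceq a_2 \preceq \dots \preceq a_k \preceq a_1$ on distinct alternatives $a_1,\dots,a_k$ in which at least one comparison is strict. The cycle is \term{total} if $k = m$. A transitive relation has no preference cycle.

\subsection{Earlier Approaches}

The only earlier proof of Formulation~\ref{formulation} that we know of is Livson and Prokopenko's. They encode profiles as ternary matrices and use a separate three-alternative construction for each of three properties: strict profiles have strict aggregates, all pairs are treated alike on strict profiles, and an individual who prevails against all the others is a dictator. A fourth construction splits a minimal winning coalition. To reach total cycles, they prove an extension lemma and revisit each of these steps~\cite[Lemmas A.3 and 4.3.1]{lp}. Our proof has one construction, carried out on all the alternatives from the start.

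The closest argument to ours is Sen's version~\cite{sen95} of Arrow's proof by decisive coalitions. It assumes Transitivity and has two lemmas, each with its own profile. \emph{Field expansion} shows that a coalition decisive on one pair is decisive on every pair. \emph{Group contraction} shows that when a decisive coalition is split in two, one of the parts is decisive. We owe the plan of our proof to this argument, and for $m = 3$ our lemma is essentially the contrapositive of the main step of group contraction. We make two changes. First, either part may be empty, which turns field expansion into a special case of the same lemma. Second, the middle one of the three alternatives is replaced by a unanimously ranked chain, which makes the cycle total. The way we pass from one pair to another by changing one alternative at a time is standard (see, e.g.,~\cite[Section 2.3]{abramsky}).

Other short proofs of Arrow's theorem locate a pivotal individual along a sequence of profiles, and then use further profiles to show that this individual is a dictator~\cite{barbera,geanakoplos,yu,fey}. Combining two profiles on overlapping pairs also occurs in that tradition~\cite[Section 3.1]{mossel}. A further relative of our construction is the last step of Bonifacio's recent proof for strict preferences~\cite{bonifacio}, which preserves individual comparisons between neighbours in a chain while making everyone agree on its two ends. These arguments do not address total cycles. For cycles obtained from Latin-square profiles under different hypotheses, see Schwartz~\cite{schwartz}.

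\section{Framework}

\subsection{Overruled Coalitions}

Fix a social welfare function $w$. A \term{coalition} is any set of individuals, possibly empty, and a \term{pair} is an ordered pair of distinct alternatives.

\begin{definition}\label{definition:overruled}
A coalition $S$ is \term{overruled} on the pair $(x,y)$ if there is a profile $p$ in which every member of $S$ has $x \succ y$, while $x \preceq y$ in $w(p)$. We call $p$ a \term{witness}.
\end{definition}

\noindent This is the negation of the usual notion of being decisive for $x$ over $y$. Nothing is required of the individuals outside $S$, who may in particular be indifferent.

\subsection{Splicing Profiles}

We specify an individual's weak order by giving each alternative a score, with higher scores preferred and equal scores tied.

\begin{definition}\label{definition:splice}
Let $a_1,\dots,a_m$ be a listing of $\A$ in any order. The \term{splice} of profiles $p$ and $q$ along this listing is the profile in which each individual $i$ gives $a_k$ the score $k$ for $1 < k < m$, and scores the two ends by
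\[
    a_1 \mapsto
    \begin{cases}
        1   & \text{if $i$ has $a_1 \prec a_2$ in $p$,} \\
        2   & \text{if $i$ has $a_1 \sim a_2$ in $p$,}  \\
        m+1 & \text{if $i$ has $a_1 \succ a_2$ in $p$,}
    \end{cases}
    \qquad
    a_m \mapsto
    \begin{cases}
        m   & \text{if $i$ has $a_{m-1} \prec a_m$ in $q$,} \\
        m-1 & \text{if $i$ has $a_{m-1} \sim a_m$ in $q$,}  \\
        0   & \text{if $i$ has $a_{m-1} \succ a_m$ in $q$.}
    \end{cases}
\]
\end{definition}

\begin{example}
Let $m = N = 3$. Take strict profiles $p$ and $q$ such that individual 1 alone has $a_1 \succ a_2$ in $p$, and individual 2 alone has $a_2 \succ a_3$ in $q$. Under majority voting, these are witnesses for $\{1\}$ and $\{2\}$. In their splice, the three individuals score $(a_1,a_2,a_3)$ as $(4,2,3)$, $(1,2,0)$ and $(1,2,3)$. This is Condorcet's profile~\eqref{equation:condorcet}.
\end{example}

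\section{Results}

\subsection{Unions of Overruled Coalitions}

The total preference cycles that we construct have the form
\begin{equation}\label{equation:cycle}
    a_1 \preceq a_2 \prec \dots \prec a_{m-1} \preceq a_m \prec a_1,
\end{equation}
which for $m = 3$ is to be read as $a_1 \preceq a_2 \preceq a_3 \prec a_1$.

\begin{lemma}\label{lemma:union}
Let $w$ satisfy Unrestricted Domain, Unanimity and IIA, and let $a_1,\dots,a_m$ be a listing of $\A$. If $S$ is overruled on $(a_1,a_2)$ and $T$ is overruled on $(a_{m-1},a_m)$, then $S \cup T$ is overruled on $(a_1,a_m)$ or some aggregate contains the cycle~\eqref{equation:cycle}.
\end{lemma}

\begin{proof}
Let $p$ and $q$ be witnesses for $S$ and $T$, and let $r$ be their splice. In $r$, each individual compares $a_1$ with $a_2$ as in $p$, compares $a_{m-1}$ with $a_m$ as in $q$, and has $a_2 \prec \dots \prec a_{m-1}$. By IIA and Unanimity,
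\[
    a_1 \preceq a_2 \prec \dots \prec a_{m-1} \preceq a_m \quad\text{in } w(r).
\]
Members of $S$ give $a_1$ the score $m+1$, and members of $T$ give $a_m$ the score $0$, so every member of $S \cup T$ has $a_1 \succ a_m$ in $r$. If $a_1 \preceq a_m$ in $w(r)$, then $r$ is a witness for $S \cup T$ on $(a_1,a_m)$. Otherwise $a_m \prec a_1$ in $w(r)$, which closes the cycle~\eqref{equation:cycle}.
\end{proof}

\subsection{Arrow's Impossibility Theorem with a Total Preference Cycle}

We now prove Formulation~\ref{formulation}, recalling that $\A$ is finite with $m \geq 3$ and that there are finitely many individuals.

\begin{theorem}\label{theorem:main}
If $w$ satisfies Unrestricted Domain, Unanimity, IIA and Non-Dictatorship, then some aggregate contains a total preference cycle of the form~\eqref{equation:cycle}, for some listing of $\A$. In particular, $w$ violates Transitivity.
\end{theorem}

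\begin{proof}
Suppose that there is no such cycle, so that Lemma~\ref{lemma:union} always gives its first conclusion.

The empty coalition is overruled on every pair $(x,y)$: by Unanimity, any profile in which everyone has $x \prec y$ is a witness. Now let $S$ be overruled on $(x,y)$, and let $z$ be a third alternative. The lemma, applied to $S$ and $\emptyset$ with a listing $x,y,\dots,z$, shows that $S$ is overruled on $(x,z)$. Applied to $\emptyset$ and $S$ with a listing $z,\dots,x,y$, it shows that $S$ is overruled on $(z,y)$. So we may change either entry of the pair. Such changes lead to any pair $(u,v)$: choose $z \notin \{x,u\}$ and follow
\[
    (x,y) \to (x,z) \to (u,z) \to (u,v),
\]
omitting any step that changes nothing. Hence a coalition overruled on one pair is overruled on every pair, and we may simply call it overruled.

The lemma now says that the union of two overruled coalitions is overruled. By Non-Dictatorship, each of $\{1\},\dots,\{N\}$ is overruled. Therefore $\{1,\dots,N\}$ is overruled, which contradicts Unanimity.
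\end{proof}

\noindent The first assertion of the theorem gives~\cite[Theorem 4.3.2]{lp}. The second is Arrow's Impossibility Theorem as stated in~\cite[Theorem 4.2.1]{lp}.

\subsection{Further Consequences of the Proof}

At most two of the $m$ comparisons in~\eqref{equation:cycle} are indifferences. A classical rule shows that two may be needed.

\begin{example}\label{example:sharp}
The \emph{Pareto extension rule}~\cite{sen70} sets $x \prec y$ exactly when everyone has $x \prec y$, and is indifferent between two alternatives when neither is unanimously strictly preferred. As $N \geq 2$, it satisfies the hypotheses of Theorem~\ref{theorem:main}. A total cycle with at most one indifference could be rotated to read $b_1 \prec \dots \prec b_m \preceq b_1$. Every individual would then have $b_1 \prec \dots \prec b_m$, and hence $b_1 \prec b_m$. The aggregate would have $b_1 \prec b_m$ as well, contradicting $b_m \preceq b_1$.
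\end{example}

Although we argued by contradiction, the proof also tells us where to find the cycle.

\begin{note}
Let $w$ be as in Theorem~\ref{theorem:main}, and suppose that we are given a pair and a witness for each singleton. To add individual $i$ to $\{1,\dots,i-1\}$, choose a listing that begins with that coalition's current pair. At most three splices move the pair for $\{i\}$ to the end of this listing, and one more forms the union. Doing so for $i = 2,\dots,N$ produces at most $4(N-1)$ profiles, which can all be written down without evaluating $w$. By Unanimity, the last is not a witness for its intended coalition and pair. The first one that fails in this way is a splice of two witnesses, so by the proof of Lemma~\ref{lemma:union} its aggregate contains a total preference cycle.
\end{note}

\section{Conclusion}

We have derived Livson and Prokopenko's total-cycle theorem, and with it Arrow's Impossibility Theorem for finitely many alternatives, from one lemma on unions of overruled coalitions. Indifference needs no separate argument, because a splice copies individual ties along with strict comparisons. Additional alternatives need none either, because they form a chain on which everyone agrees.

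The link with Condorcet's Paradox is visible in the construction itself. Condorcet's profile is the splice of two profiles in each of which a single voter is outvoted. Under the hypotheses of Theorem~\ref{theorem:main}, repeating that same operation always leads to a cycle through all the alternatives.

\end{document}
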